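# Learning Halfspaces with Malicious Noise: Four-Wise Independence Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that halfspaces can be learned efficiently, at a malicious noise rate that does not depend on the dimension, whenever every four attributes are independent. The marginals are arbitrary and unknown, and we assume no margin, tail bound or anti-concentration. For accuracy $\epsilon$ we give $\mathrm{poly}(n,1/\epsilon)$-time algorithms for:

- every 4-wise independent distribution on $\{0,1\}^n$, or over any alphabet of polynomial size, at noise rate $\epsilon^{O(1)}$;
- every $k$-wise independent distribution, for fixed $k$, at noise rate $\Omega(\epsilon^{1+O(1/k)})$;
- every product distribution on $\mathbf R^n$, at noise rate $\Omega(\epsilon^{1+\delta})$ for any fixed $\delta>0$.

The number four is sharp: learning under 3-wise independent distributions is as hard as learning under arbitrary distributions. Our algorithms combine outlier removal and smooth boosting with a new way of rescaling examples. It has the effect of a Forster transform, but the loss in noise tolerance depends on the number of degenerate directions in the data instead of on $n$.

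## 1 Introduction

A *halfspace* over $\mathbf R^n$ is a function $\mathrm{sgn}(\sum_i w_ix_i-\theta)$. Over a finite alphabet $[q]$ we use the word for any function $\mathrm{sgn}(\sum_i\ell_i(x_i))$ with $\ell_i:[q]\to\mathbf R$. Without noise, linear programming learns halfspaces under every distribution. With noise, what can be done efficiently depends heavily on the distribution.

**Malicious Noise.** In Valiant's model [27], each example is replaced with probability $\eta$ by a labeled point of an adversary's choice. We also allow adversarial label noise. Thus *noise rate $\eta$* means:

- clean examples come from a distribution $\mathcal D$ on which some halfspace has error at most $\eta$;
- each example is independently replaced with probability at most $\eta$.

With probability $9/10$, the learner must output a hypothesis with error at most $\epsilon$ on $\mathcal D$.

Kearns and Li [18] showed that $\eta<\epsilon$ is necessary, and their generic method tolerates a rate of roughly $\epsilon/n$ under every distribution. Klivans, Long and Servedio [20] removed almost all of the dependence on $n$ for isotropic log-concave distributions. Their proof needs both the concentration and the anti-concentration of these distributions, and they asked what can be done for arbitrary ones. Daniely [6] later showed, under an assumption on refuting random XOR formulas, that no rate independent of $n$ can be tolerated efficiently in general.

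Some assumption is therefore needed. We show that a little independence can replace both of the properties used in [20], and we determine how much is required.

### 1.1 Main Results

A distribution is *$k$-wise independent* if every $k$ of its coordinates are mutually independent. The individual coordinates may have any distributions.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $k\ge4$, halfspaces over $[q]^n$ can be learned in time $(knq/\epsilon)^{O(k)}$ under every $k$-wise independent distribution, at noise rate $\eta=\epsilon^{1+C/k}/k^{C}$.*

Earlier work on limited independence [9, 17] proceeds by fooling halfspaces. It needs $k\ge1/\epsilon^2$ and time $n^{\mathrm{poly}(1/\epsilon)}$. A 4-wise independent distribution need not fool halfspaces. It can be supported on $O(n^2)$ points, and it can put constant mass on or exponentially near a hyperplane.

**Theorem 2.** *For every fixed $\delta>0$, halfspaces over $\mathbf R^n$ can be learned in time $\mathrm{poly}(n/\epsilon)$ under every product distribution, at noise rate $\eta=\Omega(\epsilon^{1+\delta})$.*

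The coordinates may be discrete, almost always zero, or without a finite mean. The best previous algorithm that we know for this class, due to Blais, O'Donnell and Wimmer [3], handles label noise in time $n^{\mathrm{poly}(1/\epsilon)}$. Mansour and Parnas [22] treated conjunctions with malicious noise under product distributions.

Fully polynomial algorithms were known for narrower or incomparable classes:

- Gaussian and log-concave distributions [20, 2, 12, 11];
- the uniform distribution on the cube, at rate $\epsilon^{O(1)}$ [5] and recently at a nearly linear rate [1].

The label-noise algorithm of [1] also covers distributions on the cube that satisfy certain regularity conditions. For the uniform distribution itself, [1] is quantitatively stronger than our result.

Our last theorem shows that the role of $k$ in Theorem 1 is inherent. We call a distribution on the cube *$k$-wise uniform* if every $k$ coordinates are uniformly distributed.

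**Theorem 3.** *(i) Suppose a polynomial-time algorithm tolerates noise rate $\eta(n,\epsilon)$ under all 3-wise uniform distributions on $\{-1,1\}^n$. Then another tolerates rate $\eta(O(n^2),\epsilon/2)$ under all distributions on $\{-1,1\}^n$.*

*(ii) Suppose a polynomial-time algorithm tolerates label noise at rate $\Omega(\epsilon^{1+\delta})$ under all $k$-wise uniform distributions. Then, for every fixed $\epsilon$, another tolerates label noise at rate $\Omega(n^{-k\delta})$ under all distributions on $\{-1,1\}^n$.*

By (i), under the assumption of [6], Theorem 1 fails for $k=3$. By (ii), any exponent below $1+1/k$ would improve polynomially on the rate of Kearns and Li for arbitrary distributions.

### 1.2 Techniques

**Thin Directions.** As in [20], we remove outliers and then boost an averaging algorithm. Averaging fails if the target linear form is tiny on almost all examples and large on a few noisy ones. Without anti-concentration, boosting can produce exactly this situation.

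A Forster transform [13], or the outlier removal of [4], makes every linear form large on about a $1/n$ fraction of the data. This gives a noise rate of only about $1/n$. However, on an event of probability $\epsilon$ in a 4-wise independent space, only $\mathrm{poly}(1/\epsilon)$ directions can become thin through cancellation between coordinates. We rescale the examples in these directions alone. The rescaling is a regularized relative of the scatter estimators of Maronna and Tyler [23, 26].

**Rare Symbols.** Arbitrary marginals cause two further problems. First, rescaling can suppress every occurrence of a rare symbol, which creates unboundedly many new thin directions. We give each symbol its own scale and charge for it in proportion to its probability. Second, the target can put enormous weights on rare symbols. In the analysis we truncate these weights but keep their signs.

**More Independence.** For larger $k$ we first split the sample into pieces by fixing a few coordinates, as in the density-restoring partitions of [16]. On each piece, the factor $1/\epsilon$ lost to boosting shrinks to $\epsilon^{-O(1/k)}$. This is an instance of global hypercontractivity [19], and the moment bound behind it is of the type proved in [14]. We prove the version we need.

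**Organization.** Section 2 gives the weak learner, and Section 3 proves Theorems 1 and 2. Appendices A and B contain two supporting proofs, and Appendix C proves Theorem 3. Running times count real arithmetic operations, with eigenvector computations allowed.

## 2 A weak learner for dominated distributions

An *atom* is an event $a=\{x_i=j\}$, with indicator $1_a$. A function has *degree $d$* if it is a sum of functions of at most $d$ coordinates each. Functions of degree 1 are *additive*. For a measure $P$ we write $P(f)=\int f\,dP$. The *advantage* of a hypothesis $h$ is $P(yh(x))$. The symbol $\lesssim$ hides an absolute constant.

Throughout, $\nu$ is a product distribution, and norms and inner products are those of $L^2(\nu)$. We write
$$P\preceq_d K\nu\quad\text{if}\quad P(p^2)\le K\|p\|^2\ \text{ for all $p$ of degree $d$.}$$
This relation passes to smaller measures $P$. It also has the following property.

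**Conditioning.** If $P\preceq_dK\nu$ and $P$ is supported on a product set $X'$, then $P\preceq_dK\,\nu(\cdot\mid X')$. To see this, extend $p$ from $X'$ by resampling each forbidden symbol from the conditioned marginal and averaging. The degree does not grow, and by Jensen's inequality neither does the norm.

The *rate* of a set of atoms is $\beta=\sum\nu(a)$, and its *count* is $Z=\sum1_a$. Suppose $P\preceq_2\rho\nu$. Let $a\ne b$ be atoms, and let $g$ be additive and not involve the coordinate of $a$. Then
$$P(a)\le\rho\nu(a),\quad P(a\wedge b)\le\rho\nu(a)\nu(b),\quad P(1_ag^2)\le\rho\nu(a)\|g\|^2,\quad P((Z-\beta)^2)\le\rho\beta.\tag{1}$$
In particular, if $P(Z=0)\ge1/2$ then $\beta\le2\rho$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. We are given $\nu$, $\rho_0\ge2$, and a distribution $P$ on a finite labeled sample with $P\preceq_2\rho_0\nu$. If some halfspace has error at most $\rho_0^{-C_0}$ on $P$, then in polynomial time we can find $h:[q]^n\to[-1,1]$ with advantage $1/\mathrm{poly}(nq\rho_0)$.*

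### 2.1 The Algorithm: Rescaling and Averaging

**Preprocessing.** While some atom has remaining mass below $(\nu(a)+1/(nq))/(20\rho_0)$, delete that atom and the examples in it.

As long as half of the mass remains, the deleted atoms have rate at most $2\rho_0$. So even after one more deletion, the deleted mass is at most $(2\rho_0+2)/(20\rho_0)\le1/5$. Hence at least $4/5$ of the mass survives.

Renormalize $P$, and condition $\nu$ on the surviving atoms. Domination, applied to the indicator of the surviving symbols of a coordinate, shows that they had $\nu$-probability at least $1/(2\rho_0)$. So, with $\rho=40\rho_0^2$, we now have
$$P\preceq_2\rho\nu,\qquad P(a)\ge\nu(a)/\rho,\qquad\nu(a)\ge1/(\rho nq)\tag{2}$$
for all surviving atoms. From now on we use only these atoms, and the hypothesis is $0$ elsewhere. By enlarging $\rho$, we may assume that it exceeds any given absolute constant.

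Every halfspace is $\mathrm{sgn}\,\ell$ for an additive $\ell$ with $1\le|\ell|\le\Gamma=2^{O(nq\log nq)}$ everywhere [24]. Set
$$c=\rho^{-5},\quad\kappa=\rho^{-28},\quad\xi=\rho^{-92},\quad N=\rho n^2q,\quad\tau=\frac{\kappa\xi}{600n^2\Gamma^2}.$$

Let $\mathcal H\subset L^2(\nu)$ be the space of additive functions. Define $k_x\in\mathcal H$ by $f(x)=\langle f,k_x\rangle$. For an operator $A$ on $\mathcal H$, write $A(x)=\langle k_x,Ak_x\rangle$.

The algorithm maintains a positive semidefinite operator $A$ and a scale $e_a\in\{1,2,4,\dots\}$ for each atom. An atom is *active* if $e_a>1$. These determine
$$E=I+\sum_a\frac{e_a-1}{\nu(a)}\,1_a\otimes1_a,\qquad M=E+A,\qquad R(x)=A(x)+\max_{a\ni x}e_a,\qquad\mu=P/R.$$
Since $\|k_x\|^2\le\sum_{a\ni x}1/\nu(a)$, (2) gives
$$M(x)\le N\,R(x).\tag{3}$$

**Algorithm $A_{\rm weak}$.** Start with $A=0$ and all $e_a=1$. Repeatedly perform the first step that applies.

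1. If $\mu(1)<7/8$, halve $A$ and halve every active scale.
2. If some atoms have $e_a\mu(a)<c\,\nu(a)$, double the scales of all such atoms.
3. If some $v\in\mathcal H$ has $\langle v,M^{-1}v\rangle=1$ and $\mu(v^2)+\tau\|v\|^2<\kappa/4$, add $v\otimes v/N$ to $A$.
4. Let $u=P\big(yk_x/\sqrt{R(x)}\big)$, and stop with
$$h(x)=\frac{(Mu)(x)}{\sqrt{N\,R(x)\,\langle u,Mu\rangle}}$$
(or $h=0$ if $u=0$).

Step 3 is an eigenvector computation. By (3), $|h|\le1$. The advantage of $h$ is $\sqrt{\langle u,Mu\rangle/N}$.

### 2.2 Properties of the rescaled examples

**Lemma 2.** *At all times, $\mu(1)\ge3/4$, every atom has $e_a\mu(a)\ge c\,\nu(a)/2$, and the active atoms have rate at most $2\rho$.*

*Proof.* The first two claims hold initially by (2).

Step 1 increases $\mu$. It halves $R$ on each active atom, so no $e_a\mu(a)$ decreases.

In Step 2, let the doubled atoms have rate $\beta$ and count $Z$. Then $(7/8-c)\beta\le\mu(\beta-Z)\le\sqrt{\rho\beta}$, so $\beta\le2\rho$. Thus $\mu(1)$ falls by at most $\mu(Z)\le2c\rho$. Since $R$ at most doubles, $e_a\mu(a)$ does not decrease for a doubled atom, and it stays at least $c\nu(a)/2$ for the others.

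Step 3 at most doubles $R$, because $v(x)^2\le M(x)\le NR(x)$. It lowers $\mu(1)$ by at most $\mu(v^2)\le\kappa$.

Finally, $R\ge2$ on active atoms. So $\mu(1)\ge3/4$ implies that half of $P$ avoids them, and (1) bounds their rate. $\square$

For $g\in\mathcal H$, let $g_a$ be its conditional mean on $a$ under $\nu$. Then
$$Eg=g+\sum_a(e_a-1)g_a1_a,\qquad\langle g,Eg\rangle=\|g\|^2+\sum_a\nu(a)(e_a-1)g_a^2.\tag{4}$$
On $a$, the function $g-g_a$ equals an additive function of the other coordinates, of norm at most $\|g\|$.

Put $z_g=\sum_a\sqrt{e_a-1}\,|g_a|1_a$. Bounding the mean and the variance of $z_g$ separately, and using Lemma 2, we have
$$\sum_a(e_a-1)|g_a|1_a\le\sqrt R\,z_g,\qquad\|z_g\|^2\le3\rho\langle g,Eg\rangle.\tag{5}$$

The next lemma says that $A$ matters in few directions.

**Lemma 3.** *At all times, $\operatorname{tr}(AM^{-1})\le\rho^{15}$.*

*Proof.* Let $\Sigma$ be the operator with $\langle f,\Sigma f\rangle=\mu(f^2)$. The Rayleigh quotients of $\tilde\Sigma=E^{1/2}\Sigma E^{1/2}$ are $\mu((Eg)^2)/\langle g,Eg\rangle$.

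Consider the hyperplane $\nu(g)=0$. There $g=\sum g_a1_a$ and $Eg=\sum e_ag_a1_a$. Also $\langle g,Eg\rangle=\sum t_a^2$, where $t_a=\sqrt{\nu(a)e_a}\,g_a$. By Lemma 2,
$$\mu((Eg)^2)\ge\frac c2\langle g,Eg\rangle+\sum_{a\ne b}e_ae_b\,g_ag_b\,\mu(a\wedge b).$$
We bound the Hilbert–Schmidt norm of the last form, with respect to the inner product given by $E$. Expand
$$e_ae_b=1+(e_a-1)+(e_b-1)+(e_a-1)(e_b-1).$$

- Pairing the first part with a symmetric matrix of unit Hilbert–Schmidt norm in $L^2(\nu)$ gives $\mu(p)$, where $p$ has degree 2 and $\|p\|^2\le2$. So this part has norm at most $\sqrt{2\rho}$. Passing to the inner product of $E\succeq I$ only decreases the norm.
- The second part is a sum, over active $a$, of $t_a$ times the functional $g\mapsto\frac{e_a-1}{\sqrt{\nu(a)e_a}}\,\mu(1_a(g-g_a))$. Since $R\ge e_a$ on $a$, (1) bounds the norm of this functional by $\rho\sqrt{\nu(a)}$. So this part has norm at most $\rho\sqrt{2\rho}$, as does the third.
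- In the coordinates $t_a$, the last part has entries at most $\rho\sqrt{\nu(a)\nu(b)}$, supported on active pairs. Its norm is at most $2\rho^2$.

The total is at most $3\rho^2$. Hence $\tilde\Sigma$ has at most $k_0=1+144\rho^4/c^2$ eigenvalues below $c/4$.

Let $\tilde A=E^{-1/2}AE^{-1/2}$ and $B=\tilde A(I+\tilde A)^{-1}$. Then $B\preceq I$, and $\operatorname{tr}(B\tilde\Sigma)\le\operatorname{tr}(A\Sigma)=\mu(A(x))\le1$. Therefore
$$\operatorname{tr}(AM^{-1})=\operatorname{tr}B\le k_0+4/c\le\rho^{15}.\qquad\square$$

These few directions have little to do with any rare atom.

**Lemma 4.** *At all times, every atom satisfies $\dfrac{e_a}{\nu(a)}\langle1_a,(E^{-1}-M^{-1})1_a\rangle\le\rho^{23}\nu(a)$.*

*Proof.* With $B$ as above, write $E^{-1}-M^{-1}=E^{-1/2}BE^{-1/2}=\sum_jg^j\otimes g^j$. The quantity to be bounded is $e_a\nu(a)\sum_j(g^j_a)^2$.

We have $\sum_j\langle g^j,Eg^j\rangle=\operatorname{tr}B\le\rho^{15}$. Since $B\preceq\tilde A$, we also have $\sum_j(Eg^j)(x)^2\le A(x)\le R(x)$.

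On $a$, (4) and (5) give
$$\frac{e_a|g^j_a|}{\sqrt R}\le\frac{|Eg^j|}{\sqrt R}+|g^j-g^j_a|+z^j,$$
where $z^j$ is $z_{g^j}$ without the terms from the coordinate of $a$. Square, sum over $j$, and integrate over $a$ using (1) and (5). The result is
$$e_a^2\mu(a)\sum_j(g^j_a)^2\lesssim\rho^{17}\nu(a).$$
Now use $e_a\mu(a)\ge c\nu(a)/2$. $\square$

### 2.3 Why the rescaling stops

**Lemma 5.** *$A_{\rm weak}$ stops after $\mathrm{poly}(nq\rho)$ steps.*

*Proof.* Let $L=\ln\det M-\ln\det E$. For fixed $A$, this is a decreasing function of $E$. It is also convex in $E$: its second derivative along $H$ is $\operatorname{tr}(E^{-1}HE^{-1}H)-\operatorname{tr}(M^{-1}HM^{-1}H)\ge0$.

Consider the potential
$$G=P(\ln R)-\kappa L-3c\sum_a\nu(a)\log_2e_a,$$
which starts at $0$.

*Step 1* lowers $\ln R$ pointwise by at least $(1-1/R)/2$, so it lowers $P(\ln R)$ by at least $1/16$. It lowers $L$ by at most $\operatorname{tr}(AM^{-1})$, and it lowers the last sum by at most $2\rho$. So $G$ falls by at least $1/32$.

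*Step 2* doubles a set of atoms of some rate $\beta\ge1/(\rho nq)$. It raises $P(\ln R)$ by at most $\sum e_a\mu(a)\le c\beta$, the sum being over these atoms. By convexity and Lemma 4, it lowers $\kappa L$ by at most $\kappa\rho^{23}\beta=c\beta$. So $G$ falls by at least $c\beta$.

*Step 3* raises $P(\ln R)$ by at most $\kappa/(4N)$ and raises $L$ by $\ln(1+1/N)$. So $G$ falls by at least $\kappa/(4N)$.

It remains to bound $G$ from below. For $j\ge1$, let the atoms with $e_a\ge2^j$ have rate $\beta_j\le2\rho$ and count $Z_j$. By (2),
$$P(Z_j\ge1)\ge P(Z_j)^2/P(Z_j^2)\ge\beta_j/(3\rho^4).$$
Summing over $j$ gives $P(\ln R)\ge3c\sum_a\nu(a)\log_2e_a$, so $G\ge-\kappa L$.

After $T$ steps, $\operatorname{tr}A\le T/\tau$, and hence $L\le nq\ln(1+T/\tau)$. Since $\ln(1/\tau)$ is polynomially bounded, so is $T$. $\square$

### 2.4 Exploiting the absence of thin directions

**Lemma 6.** *Suppose that a halfspace has error at most $\xi^2$ on $P$. When $A_{\rm weak}$ stops, there is $f^*\in\mathcal H$ with $\langle f^*,M^{-1}f^*\rangle\le4nq$ and $P(yf^*/\sqrt R)\ge\rho^{-44}\xi$.*

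*Proof.* **Truncating the target.** Let the halfspace be $\mathrm{sgn}\,\ell$, with $0<\max|\ell|\le\Gamma\min|\ell|$. Over sets $\mathcal B$ of atoms and decompositions $\ell=f+\sum_{a\in\mathcal B}b_a1_a$, minimize
$$\sigma^2+\beta,\qquad\text{where }\sigma^2=\langle f,M^{-1}f\rangle\text{ and }\beta\text{ is the rate of }\mathcal B.$$

The minimum varies continuously when $\ell$ is multiplied by a positive number, and it tends to $0$ with that number. As the number grows, the limit is at least $1$, since $\ell$ vanishes nowhere and so is not spanned by atoms of rate below $1$. We may therefore scale $\ell$ so that the minimum is $\xi$.

Fix a minimizer. Let $Z$ be the count of $\mathcal B$, and let $g=M^{-1}f$. The definition of $E$ gives $\langle1_a,M^{-1}1_a\rangle\le\nu(a)/e_a$. Optimality has three consequences.

- Adding an atom $a$ to $\mathcal B$ could lower $\sigma^2$ by at least $\nu(a)e_ag_a^2$. So $e_ag_a^2\le1$.
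- For $a\in\mathcal B$, optimality of $b_a$ gives $g_a=0$.
- Removing $a$ from $\mathcal B$ raises $\sigma^2$ by at most $b_a^2\nu(a)/e_a$. So $|b_a|\ge\sqrt{e_a}$.

Define
$$f^*=f+\sum_{a\in\mathcal B}\mathrm{sgn}(b_a)\sqrt{e_a}\,1_a.$$
The triangle inequality gives the claimed bound on $\langle f^*,M^{-1}f^*\rangle$.

**Upper bounds.** Put $F=f/\sqrt R$, and $s_a=1_a\sqrt{e_a/R}\in[0,1]$. We have $f=Eg+Ag$, $\langle g,Mg\rangle=\sigma^2$ and $|(Ag)(x)|\le\sigma\sqrt{A(x)}$. So (4) and (5) give
$$|F|\le U:=|g|+z_g+\sigma.$$

Both $g$ and $z_g$ are additive, with centered summands bounded by $2$. Any such function $p$ has $\nu(p^4)\lesssim\|p\|^4+\|p\|^2$. Using (1), (2) and (5), we obtain
$$P(U^2),\ P(U^4),\ P(Z^2)\lesssim\rho^2\xi.\tag{6}$$
For $a\in\mathcal B$, since $g_a=0$, we also obtain
$$P(1_aU)+P(1_a(Z-1))\lesssim\rho^{3/2}\sqrt\xi\,\nu(a).\tag{7}$$

**Lower bounds.** Since Step 2 does not apply,
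$$P(s_a)\ge P(s_a^2)\ge c\,\nu(a).\tag{8}$$

We next check that the term $\tau\|f\|^2$ is negligible. By (6) and $\mu(1)\ge3/4$, some point has $Z=0$, $U\le1$ and $R\le4$. There $|\ell|\le2$, so $\max|\ell|\le2\Gamma$.

By (7) and (8), each $a\in\mathcal B$ contains a point with $s_a>2U+(Z-1)$. At that point $Z=1$ and $|f|<|b_a|/2$, so $|b_a|\le4\Gamma$. Thus $\|f\|\le6n\Gamma$, and $\tau\|f\|^2\le\kappa\xi/16$.

Suppose $\sigma^2\ge\xi/2$. Since Step 3 does not apply, $P(F^2)\ge\kappa\xi/16$. Hölder's inequality and (6) then give
$$P(|F|)\ge P(F^2)^{3/2}/P(F^4)^{1/2}\gtrsim\rho^{-43}\xi.$$
Otherwise $\beta\ge\xi/2$, and (8) applies. In either case, the function $V=|F|+\sum_{a\in\mathcal B}s_a$ satisfies $P(V)\gtrsim\rho^{-43}\xi$.

**Correlation with the labels.** Let $Y=yf^*/\sqrt R$, and consider an example labeled by $\mathrm{sgn}\,\ell$.

- If $Z=0$, then $Y=V$.
- If $Z=1$, with the example in $a\in\mathcal B$, then $y=\mathrm{sgn}(b_a)$ unless $|F|\ge s_a$. So $Y\ge s_a-3|F|=V-4|F|$.

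For every example, whatever its label, $Y\ge V-2(U+Z)$. Altogether,
$$Y\ge V-4ZU-2Z(Z-1)-2(U+Z)\cdot1_{\rm mislabeled}.$$
By (7), the second and third terms have expectation $O(\rho^{3/2}\xi^{3/2})=O(\rho^{-44.5}\xi)$. By (6) and Cauchy–Schwarz, so does the fourth. Hence $P(Y)\ge\rho^{-44}\xi$. $\square$

### 2.5 Proof of Lemma 1

Preprocessing at most doubles the error, so Lemma 6 applies for a suitable $C_0$. By Cauchy–Schwarz,
$$\rho^{-44}\xi\le\langle u,f^*\rangle\le\sqrt{4nq\,\langle u,Mu\rangle}.$$
So $h$ has advantage $1/\mathrm{poly}(nq\rho_0)$. Lemma 5 bounds the running time. $\square$

## 3 Limited independence and malicious noise

Let $d=\lfloor k/2\rfloor$. Lemma 1 needs a dominating product distribution, and it tolerates more noise when $\rho_0$ is small. The next two lemmas address these points.

### 3.1 Removing outliers and splitting the sample

**Lemma 7.** *Let $\eta\le10^{-6}$. Let $S$ be a sample of size at least $(nq/\eta)^{C'd}$, for a suitable constant $C'$, drawn at noise rate $\eta$ from a $2d$-wise independent distribution. With probability $0.99$, in time $\mathrm{poly}(|S|)$ we find a product distribution $\pi$ and a measure $W$, pointwise at most the empirical distribution of $S$, such that*
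$$W(1)\ge1-12\eta\qquad\text{and}\qquad W\preceq_d2^{O(d)}\pi.$$

**Lemma 8.** *Let $s\ge2$, and let $P\preceq_{3s}K\nu$ be a distribution on a finite sample. In time polynomial in $(nq)^s$ and the sample size, we can find a list of at most $(nq+1)^s$ conjunctions, each of at most $s$ atoms, with the following properties. Assign each example to the first conjunction that it satisfies. Then:*

- *the resulting pieces have total mass at least $1/2$;*
- *on each piece, the conditional distribution $Q$ of the unfixed coordinates satisfies $Q\preceq_2O(s^4K^{5/s})\,\nu$.*

The proofs are in Appendices A and B.

### 3.2 Smooth boosting and the proof of Theorem 1

Draw $S$ and apply Lemma 7. With probability $0.98$, its conclusion holds and the target errs on $W$-mass at most $4\eta$.

We boost as in [25, 10]. Maintain a score $H$, initially $0$, and let $\phi(t)=\min(1,e^{-t})$. While $W(\phi(yH))\ge\epsilon/8$, let $P$ be the distribution proportional to $\phi(yH)\,W$. Then $P\preceq_dK\pi$ with $K=2^{O(d)}/\epsilon$, and the target has error at most $32\eta/\epsilon$ on $P$.

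If $d<6$, apply Lemma 1 with $\rho_0=K$. Otherwise, apply Lemma 8 with $s=\lfloor d/3\rfloor$. The pieces of mass at least $(nq+1)^{-s}/4$ have total mass at least $1/4$. So on one of them the target has error at most $128\eta/\epsilon$. Run $A_{\rm weak}$ on every piece, extend each output by $0$, and keep the best.

In both cases $\rho_0\le k^{O(1)}\epsilon^{-O(1/k)}$. So $128\eta/\epsilon\le\rho_0^{-C_0}$ when the constant $C$ in Theorem 1 is large enough. We obtain $h$ with advantage at least $\gamma=(knq/\epsilon)^{-O(k)}$ on $P$.

By averaging over $\theta\in[-1,1]$, some $\mathrm{sgn}(h-\theta)$ also has advantage at least $\gamma$. Add $\gamma/2$ times this function to $H$.

Let $\Phi(t)=\int_t^\infty\phi$. Then $\Phi(t+r)\le\Phi(t)-(r-r^2)\phi(t)$ for $|r|\le1/2$. So each round lowers $W(\Phi(yH))$ by at least $\gamma^2\epsilon/32$, and there are at most $32/(\gamma^2\epsilon)$ rounds. At the end, $\mathrm{sgn}\,H$ errs on at most a fraction $\epsilon/8+12\eta\le\epsilon/4$ of $S$. It therefore errs on at most a fraction $\epsilon/2$ of the clean examples.

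The final hypothesis has $(knq/\epsilon)^{O(k)}$ real parameters. It can be evaluated with that many arithmetic operations and comparisons, because the square root in $h$ can be removed by squaring before comparing with $\theta$. This bound does not depend on $|S|$. By [15], a class with $p$ real parameters that is evaluated in $t$ such operations has VC dimension $O(pt)$. So for $|S|=(knq/\epsilon)^{O(k)}$, uniform convergence gives error at most $\epsilon$ on $\mathcal D$. $\square$

### 3.3 Proof of Theorem 2

Draw a preliminary sample of size $\mathrm{poly}(n/\eta)$. Divide each coordinate axis into cells, namely the observed values and the open intervals between them. With probability $0.99$, the clean examples alone ensure that every open cell has probability at most $\eta/n$.

Pick a representative of each cell at random from the conditional distribution on that cell, and round the coordinates to their representatives one at a time. With the other coordinates fixed, the target halfspace is monotone in the remaining one. So it is constant on every cell except at most one open cell. By independence, each rounding changes its value with probability at most $\eta/n$.

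Hence some halfspace over the alphabet of cells has error at most $2\eta$. The cells have a product distribution, so Theorem 1 applies with $k=\max(4,\lceil C/\delta\rceil)$. $\square$

## 4 Conclusion

Independence of every four attributes makes the tolerable noise rate independent of the dimension, and independence of every three gives no such guarantee.

We have not settled the question of [20] about arbitrary distributions. Theorem 3 shows that Theorem 1 cannot be extended to $k=3$, and that its exponent cannot be improved below $1+1/k$, without progress on that question.

Our constants are far from optimized: for $k=4$, the exponent of $\epsilon$ is in the hundreds. For product distributions, taking $k=\Theta(\log(1/\epsilon))$ gives noise rate $\epsilon/\mathrm{polylog}(1/\epsilon)$ in time $(n/\epsilon)^{O(\log(1/\epsilon))}$. Can this rate be reached in polynomial time?

## References

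[1] Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.

[2] P. Awasthi, M. F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[3] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

[4] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[5] G. Chandrasekaran, A. Klivans, K. Stavropoulos, and A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. Preprint, 2025.

[6] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *Proc. STOC*, 2016.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *Proc. FOCS*, 2016.

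[8] A. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. Preprint, 2025.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

[10] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. In *Proc. COLT*, 2000.

[11] I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[12] I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *Proc. STOC*, 2018.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[14] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

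[15] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[16] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proc. FOCS*, 2017.

[17] D. Kane, A. Klivans, and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. In *Proc. COLT*, 2013.

[18] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.

[19] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.

[20] A. Klivans, P. Long, and R. Servedio. Learning halfspaces with malicious noise. *J. Mach. Learn. Res.*, 2009.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] Y. Mansour and M. Parnas. Learning conjunctions with noise under product distributions. *Inform. Process. Lett.*, 1998.

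[23] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.

[24] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[25] R. Servedio. Smooth boosting and learning with malicious noise. *J. Mach. Learn. Res.*, 2003.

[26] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

[27] L. Valiant. Learning disjunctions of conjunctions. In *Proc. IJCAI*, 1985.

## A Proof of Lemma 7

We use spectral filtering in the manner of [20, 7, 8], first to estimate the marginals and then to enforce domination. To *filter* a measure $W$ by $p$ is to multiply it by $1-p^2/\max p^2$, where the maximum is over the support of $W$. This removes at least one example, and it takes mass from each example in proportion to its contribution to $W(p^2)$.

### A.1 Properties of the clean examples

Let $\nu$ be the product of the true marginals. Call an atom *light* if $\nu(a)<\eta/(nq)$. Let $\omega$ give mass $1/|S|$ to each clean example that lies in no light atom. With probability $0.99$,
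$$\omega(1)\ge1-4\eta,\qquad\omega\preceq_d2\nu,\qquad\omega(a)\ge0.9\,\nu(a)\ \text{ for every atom $a$ that is not light.}$$

In expectation, these bounds hold with room to spare, by $2d$-wise independence. On the examples counted by $\omega$, the product orthonormal basis for degree $d$ (see [21, Ch. 8]) is bounded by $(nq/\eta)^{d/2}$. So Hoeffding's inequality, applied entry by entry, gives the claim.

### A.2 Estimating the marginals

Start with $W$ equal to the empirical distribution. Let $\pi$ always denote the product of the marginals of $W/W(1)$. While some additive $p$ has
$$W(p)=0,\qquad\pi(p^2)=1,\qquad W(p^2)>10^6,$$
filter by $p$.

For the analysis we maintain a set of *lost* atoms, initially the light ones. An example is *good* if it is clean and lies in no lost atom, and *bad* otherwise. Let $r(x)$ be the fraction of its mass that $x$ has lost while good. After each round, declare an atom $a$ lost if $\omega(r1_a)>\nu(a)/4$. Let the declared atoms have rate $\beta$ and count $Z$.

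We prove by induction that $\omega(r)\le\eta/100$. Assume this bound at the start of a round. Then
$$\beta/4\le\omega(rZ)\le\sqrt{2\,\omega(r)(\beta+\beta^2)},$$
which gives $\beta\le\eta$. So the bad examples have original mass at most $6\eta$. Moreover, each atom that is not lost has
$$\pi(a)\ge W(a)\ge(0.9-0.25-2\beta)\nu(a)\ge0.6\,\nu(a).$$

Let $\tilde\nu$ be $\nu$ conditioned on avoiding the lost atoms. Then $\tilde\nu(a)\le2\pi(a)$ for all $a$. By the conditioning property, the good examples, even at their original masses, are $\preceq_d2\tilde\nu$.

Take any additive $p$ with $W(p)=0$ and $\pi(p^2)=1$, and let $\theta=\tilde\nu(p)$. The variance of $p$ under $\tilde\nu$ is at most $2$, so $W_{\rm good}((p-\theta)^2)\le4$. Splitting $W(p)=0$ into its good and bad parts gives $|\theta|/2\le2+\sqrt{6\eta W(p^2)}$. Therefore
$$\theta^2\le32+48\eta W(p^2),\qquad W_{\rm good}(p^2)\le72+96\eta W(p^2).\tag{9}$$

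So if we filter by $p$, at most a $1/1000$ fraction of the removed mass is good. After the round, $\omega(r)\le6\eta/999$, which completes the induction.

When the process stops, (9) gives $\theta^2\le80$ for all such $p$. Equivalently, $\sum_i\chi_i^2\le80$, where $\chi_i$ is the maximum of $\tilde\nu_i(g)$ over functions $g$ with $\pi_i(g)=0$ and $\pi_i(g^2)\le1$.

For a constant $t$ and a function $g$ with $\pi_i(g)=0$, we have
$$\tilde\nu_i\big((t+g/\sqrt3)^2\big)\le(1+\chi_i^2)\big(t^2+\pi_i(g^2)\big).$$
Operator norms multiply under tensor products. It follows that $\tilde\nu\preceq_de^{80}3^d\pi$. Thus the good examples are $\preceq_dK_1\pi$, where $K_1=2e^{80}3^d$.

### A.3 Enforcing domination

Freeze $\pi$ and the set of good examples. Reset $W$ to the empirical distribution restricted to the support of $\pi$; this omits only bad examples.

While some $p$ of degree $d$ has $W(p^2)>2K_1\pi(p^2)$, filter by $p$. Each round removes at least as much bad mass as good mass. So at most $12\eta$ is removed in total, and at the end $W\preceq_d2K_1\pi$. $\square$

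## B Proof of Lemma 8

### B.1 Finding the pieces

Let $r=(2K)^{1/s}$, and let $P'$ be the part of $P$ not yet assigned to a piece. While $P'(1)\ge1/2$, append to the list the conjunction $\alpha$ of at most $3s$ atoms that maximizes $P'(\alpha)/(r^{|\alpha|}\nu(\alpha))$.

The empty conjunction shows that this maximum is at least $1/2$. Since $P(\alpha)\le K\nu(\alpha)$, it follows that $|\alpha|\le s$. No conjunction is chosen twice.

The distribution $Q=P'(\cdot\mid\alpha)$ on the other coordinates satisfies
$$Q\preceq_{2s}2K\nu,\qquad Q(\alpha')\le r^4\nu(\alpha')\ \text{ for all conjunctions $\alpha'$ of at most 4 atoms.}\tag{10}$$
The second bound holds by maximality. Let $\Lambda=s^4r^5$. We show that (10) implies $Q(p^2)\lesssim\Lambda\|p\|^2$ for all $p$ of degree 2.

### B.2 Additive functions

We claim that, if $|\alpha'|\le2$ and $g$ is additive in the coordinates outside $\alpha'$, then
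$$Q(1_{\alpha'}g^2)\lesssim\Lambda\,\nu(\alpha')\|g\|^2.\tag{11}$$

Constants are covered by (10). So let $g=\sum g_a1_a$ have mean $0$ and norm $1$. Let $g''$ consist of the terms with $|g_a|>1$. These terms satisfy $\sum\nu(a)|g_a|\le1$, so expanding the square gives $Q(1_{\alpha'}g''^2)\le2r^4\nu(\alpha')$.

Under $\nu$, the remainder $g'$ is a sum of independent terms bounded by $1$. Its mean is at most $1$ in absolute value, and its variance is at most $1$. Bernstein's inequality gives $\nu(g'^{2s})^{1/s}\lesssim s^2$. Hence, by Hölder's inequality and (10),
$$Q(1_{\alpha'}g'^2)\le Q(\alpha')^{1-1/s}\,Q(1_{\alpha'}g'^{2s})^{1/s}\lesssim\Lambda\,\nu(\alpha').$$
This proves (11).

### B.3 Quadratic functions

It remains to treat $p=\sum_{a,b}h(a,b)1_a1_b$, where the kernel $h$ is symmetric, vanishes within a coordinate, and has mean zero in each argument on each coordinate. Define the row norms by $n_a^2=\sum_b\nu(b)h(a,b)^2$, and normalize so that $\sum_a\nu(a)n_a^2\le1$.

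**Bounded kernels.** Suppose first that $|h|\le1$ and all $n_a\le1$. We claim that $\nu(p^{2s})\le(4s)^{4s}$. Given this, Hölder's inequality yields $Q(p^2)\lesssim\Lambda$.

Expand $\nu(p^{2s})$ according to the pattern of equalities among its $4s$ coordinate indices. There are at most $(4s)^{4s}$ patterns, and each defines a loopless multigraph. A pattern with a vertex of degree 1 contributes $0$. Any other pattern contributes at most the sum of
$$\prod_v\nu(a_v)\prod_{vw}|h(a_v,a_w)|$$
over all assignments of atoms to its vertices. We show that this sum is at most $1$.

Since all degrees are at least 2, we can partition the vertices into a sequence of blocks. Each block is either a cycle, or a path with two further edges joining its ends to earlier blocks. Indeed, if the unused vertices contain no cycle, they form a forest, and we take an isolated vertex or a path between two leaves.

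Bound all edges not used by the blocks by $1$, and sum over the blocks in reverse order. A cycle contributes at most $1$, because $|h|$ has Hilbert–Schmidt norm at most $1$. A path contributes at most $1$, because its two end edges give vectors of norm at most $1$, and $|h|$ has operator norm at most $1$. This proves the claim.

**General kernels.** Call $a$ *heavy* if $n_a>1$. The heavy atoms have rate at most $1$. Let $h_a=\sum_bh(a,b)1_b$, and write
$$p=2p_1-p_2+p_3+p_4,$$
where:

- $p_1=\sum_{a\text{ heavy}}1_ah_a$;
- $p_2$ consists of the terms of $p$ with both atoms heavy;
- $p_3$ consists of the terms with neither atom heavy and $|h|>1$;
- $p_4$ consists of the terms with neither atom heavy and $|h|\le1$.

By Cauchy–Schwarz, $p_1^2\le\sum_{a,b\text{ heavy}}1_a1_bh_a^2$. So (11) gives
$$Q(p_1^2)\lesssim\Lambda\Big(\sum_a\nu(a)n_a^2+\sum_{a,b\text{ heavy}}\nu(a)\nu(b)\big(h(a,b)^2+n_a^2\big)\Big)\le3\Lambda.$$

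For each of $p_2$ and $p_3$, let $m_a=\sum_b\nu(b)|h(a,b)|$, summed over the terms that it contains. Then $m_a\le n_a$ and $\sum_a\nu(a)m_a\le1$. Expanding the squares and using (10) gives $Q(p_2^2),\,Q(p_3^2)\le7r^4$.

The same calculations with $\nu$ in place of $Q$ show that $p_1$, $p_2$ and $p_3$ have norm $O(1)$. Hence so does $p_4$. Centering the kernel of $p_4$ writes it as an additive function of norm $O(1)$ plus a quadratic function. The kernel of the latter has entries at most $4$, row norms at most $2$, and Hilbert–Schmidt norm at most $1$. By (11) and the bounded case, $Q(p_4^2)\lesssim\Lambda$. $\square$

## C Proof of Theorem 3

**Part (i).** By adding constant coordinates, we may assume that $n$ is a power of $4$ and that the target is $\mathrm{sgn}(w\cdot x)$ with $w\cdot x\ne0$ on the cube. Given an example $(x,y)$, draw $t=(t_0,\dots,t_n)$ and a new label in one of two equally likely ways.

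1. Take $t=\varsigma\cdot(0,2,\dots,2)$ for a uniform sign $\varsigma$. The label is $\varsigma y$.
2. Take $t_0=\pm2\sqrt n$ uniformly. Independently, let $(t_1,\dots,t_n)$ be $\pm2\sqrt n$ times a uniform row of the Sylvester–Hadamard matrix, with the all-ones row replaced by zero. The label is $\mathrm{sgn}(t_0)$.

Set $x_0=1$. The new example consists of $n+1$ blocks of $2n$ bits. Given $t$, the blocks are independent, and block $j$ is uniform subject to having sum $s_j=x_jt_j$.

The vector $t$ is symmetric, and $\mathbf E[tt^\top]=2nI$. It follows that, for every fixed $x$, every product of one, two or three distinct bits has mean zero. So the new distribution is 3-wise uniform.

For large $B$, the halfspace $\mathrm{sgn}(Bs_0+\sum_jw_js_j)$ gives the new label whenever $y=\mathrm{sgn}(w\cdot x)$. Hence the noise rate does not increase. Given a hypothesis $h$ with error $\epsilon/2$ on the new examples, predict on $x$ by encoding it as in case 1 and returning $\varsigma h$. This randomized hypothesis has error at most $\epsilon$.

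**Part (ii).** Given $(x,y)$, let $z^*=(1^n,x)\in\{-1,1\}^{2n}$, and put $p=(2n+1)^{-k}/2$. With probability $p$, output $(z^*,y)$. Otherwise output $(z,-1)$, where $z$ is drawn by rejection sampling with probability proportional to
$$1-p\sum_{|T|\le k}\prod_{i\in T}z_iz^*_i\ \in\ [1/2,\,3/2].$$

All parities of between $1$ and $k$ bits then have mean zero, so the new distribution is $k$-wise uniform. Consider the function that equals the original target when the first $n$ bits are all $1$, and equals $-1$ otherwise. It is a halfspace, and its error is at most $p\eta+O(2^{-n})$.

Run the assumed algorithm with accuracy $p\epsilon$. For fixed $\epsilon$ and large $n$, it succeeds at some rate $\eta=\Omega(p^\delta)=\Omega(n^{-k\delta})$. Its hypothesis, restricted to the points $(1^n,x)$, has error at most $\epsilon$ on the original distribution. $\square$
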